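# Averaged Asymmetric Huber Periodograms and the $n^{-1/4}$ Barrier for the Quantile Periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetric Huber periodogram (AHP), which includes the quantile, Laplace and Huber periodograms, must be averaged over frequencies to give consistent estimators. We derive the limit laws of such averages for a fixed asymmetry level, deterministic weights and every bounded deterministic sequence of thresholds $\psi_n\ge0$. The series is assumed stationary and geometrically mixing, with smooth bivariate distributions and a positive spectrum. We show that the ordinates share the error of an implicit kernel density estimator whose bandwidth has order $\psi_n+n^{-1/2}$. This has three consequences. First, no local weighted average of the quantile periodogram converges faster than $n^{-1/4}$, whereas a combination of two smoothed AHPs estimates the same quantile spectrum at the minimax rate $n^{-2/5}$. Second, for spans $M_n\to\infty$ with $M_n=o(n)$, the usual chi-square interval for the smoothed spectrum has correct asymptotic coverage if and only if $M_n=o(n\psi_n+\sqrt n)$. Corrected degrees of freedom restore the coverage for all such spans. Third, apart from an explicit degenerate case, linear functionals of the normalized AHP are root-$n$ consistent if and only if $\liminf n^{1/4}\psi_n>0$.

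## 1 Introduction

A robust periodogram is obtained by fitting a sinusoid at each Fourier frequency with a loss other than least squares. The absolute loss gives the Laplace periodogram (LP) of Li (2008), the check loss gives the quantile periodogram (QP) of Li (2012), and the Huber loss gives the Huber periodogram (HP) of Wen et al. (2021). Chen and Song (2025) joined these in the asymmetric Huber periodogram (AHP), indexed by a level $\alpha$ and a threshold $\psi$. A single ordinate is inconsistent, so estimation relies on averages over frequencies. Examples are smoothed spectra and the autocovariances behind autoregressive fits (Chen, Sun and Li, 2021).

The distribution of these averages has remained open. Dette et al. (2015) proved consistency of the smoothed QP. Hagemann (2011) and Kley et al. (2016) turned to ordinary periodograms of indicator series, for which the latter authors obtained central limit theorems. Chen and Song (2025) proved consistency of the smoothed AHP, assuming a moment bound and vanishing covariances between ordinates. Their Remark 1 leaves the rate and the limit law open, and their confidence intervals (CIs) treat neighboring ordinates as independent.

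Any fixed number of ordinates at distinct frequencies are indeed asymptotically independent. We show that this is a misleading guide to their averages. Each regression implicitly divides by an estimate of the curvature of the loss. At every frequency, that estimate comes from the same observations, namely those within a distance of order $\psi+n^{-1/2}$ of the fitted level. Its error therefore survives averaging. For the QP only about $\sqrt n$ observations are involved, and the relative error has order $n^{-1/4}$ however many ordinates are used. We identify this error, derive limit laws valid for all bounded thresholds, and find two transitions, at $\psi\asymp n^{-1/2}$ and $\psi\asymp n^{-1/4}$. Thus the threshold governs the rate of convergence, in addition to robustness and computing time.

The closest earlier phenomenon that we know of is the $n^{-1/4}$ relative error of the bootstrap variance of a sample quantile (Hall and Martin, 1988). The same exponent governs the remainder of a single sample quantile (Kiefer, 1967). Our main step is to determine which part of such remainders survives an average over frequencies. Viewing a smoothed check loss as a convolution follows Fernandes, Guerre and Horta (2021). The cumulant and chaining tools follow Brillinger (1981) and Kley et al. (2016), and the linearization by convexity, uniformly over frequencies, follows Dette et al. (2015).

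Section 2 defines the AHP and its implicit kernel estimator. Section 3 gives the limit theory, the CIs and the results on spectral means. Section 4 applies them to the quantile spectrum, and Section 5 concludes. All proofs are in the Appendix.

## 2 Asymmetric Huber Periodogram

### 2.1 Periodogram and Spectrum

Fix $\alpha\in(0,1)$. Let $V$ be a random variable, independent of the data, with density
$$k(v)=\alpha\mathbf 1(0<v<1)+(1-\alpha)\mathbf 1(-1<v<0).$$
For $\psi\ge0$, define the score $\varphi(u)=\alpha-\Pr(\psi V>u)$ and the loss $\rho(u)=\int_0^u\varphi$. For $\psi>0$,
$$\varphi(u)=|\alpha-\mathbf 1(u<0)|\max\{-1,\min(u/\psi,1)\},$$
so $\rho$ is the asymmetric Huber loss divided by $\psi$. For $\psi=0$ it is the check loss.

Given $y_1,\dots,y_n$ and $\omega_\nu=2\pi\nu/n$ with $0<\nu<n/2$, let $\hat{\boldsymbol\beta}$ be any measurable minimizer of $\sum_t\rho(y_t-\beta_1-\beta_2\cos\omega_\nu t-\beta_3\sin\omega_\nu t)$. The AHP is
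$$\mathrm{AHP}_\nu=\frac n4(\hat\beta_2^2+\hat\beta_3^2).$$
It is the QP when $\psi=0$, the HP when $\alpha=1/2$, and the LP when both hold.

Let $F$ and $f$ be the marginal distribution function and density. Let $\mu$ solve $\mathrm E\varphi(y_t-\mu)=0$, and put
$$U_t=y_t-\mu,\qquad \kappa=\mathrm Ef(\mu+\psi V),\qquad \kappa'=\mathrm Ef'(\mu+\psi V).$$
The spectrum of the scores and the asymmetric Huber spectrum are, respectively,
$$s(\omega)=\sum_{\tau\in\mathbb Z}\operatorname{Cov}\{\varphi(U_0),\varphi(U_\tau)\}\cos\omega\tau,\qquad g(\omega,\psi)=\frac{s(\omega)}{\kappa^2}.$$
The function $g(\cdot,0)$ is the quantile spectrum. We write $s_\nu=s(\omega_\nu)$ and $g_\nu=g(\omega_\nu,\psi)$. The ordinary periodogram of the scores is
$$I_\nu=|d_\nu|^2,\qquad d_\nu=n^{-1/2}\sum_t\varphi(U_t)e^{-\mathrm i\omega_\nu t}.$$

### 2.2 Implicit Kernel Estimator

The threshold $\psi=\psi_n$ may depend on $n$. Define
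$$h=\psi+n^{-1/2},\qquad r=n^{-3/4}/h,$$
so that $r\le(nh)^{-1/2}\le n^{-1/4}$. Let $K_\sigma$ be the density of $\psi V+\sigma N/\sqrt n$, where $N$ is an independent standard normal variable. Set
$$\tilde\mu=\mu+\frac1{n\kappa}\sum_t\varphi(U_t),\qquad \sigma_\nu=\sqrt{2g_\nu},\qquad \hat\kappa_\nu=\frac1n\sum_tK_{\sigma_\nu}(y_t-\tilde\mu).$$
Here $\tilde\mu$ is the linearized sample version of $\mu$, and $\hat\kappa_\nu$ is a kernel estimator of $\kappa$ with bandwidth of order $h$. It depends on the frequency only through the number $g_\nu$. Finally, let
$$c_\nu=\sum_\tau\operatorname{Cov}\{\varphi(U_0),K_1(U_\tau)\}\cos\omega_\nu\tau.$$

## 3 Asymptotic Analysis

### 3.1 Large Sample Theory

Fix positive constants $\bar\psi$, $C_0$ and $c_0$. Throughout, $\psi_n\in[0,\bar\psi]$ is an arbitrary deterministic sequence. We use the following conditions.

- **C1.** The process $\{y_t\}$ is strictly stationary, with strong mixing numbers $a_\tau\le C_0e^{-c_0\tau}$.
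- **C2.** The function $F$ and the distribution functions $F_\tau$ of $(y_0,y_\tau)$, $\tau\ge1$, have continuous derivatives up to order three, bounded by $C_0$.
- **C3.** For all $\psi\in[0,\bar\psi]$ and all $\omega$, we have $\kappa\ge c_0$ and $s(\omega)\ge c_0$.
- **C4.** The deterministic real weights $W_\nu=W_{n,\nu}$, $0<\nu<n/2$, satisfy $\sum|W_\nu|=O(1)$ and $\max|W_\nu|=O(1/M)$, where $M=M_n\le n$ and $M\to\infty$.

No moment of $y_t$ is required. Conditions C1–C3 hold, for example, for independent Cauchy variables and for Gaussian ARMA processes with positive spectral density. Condition C4 covers both local smoothing and averages over all frequencies.

**Theorem 1.** If C1–C4 hold, then
$$\sum_\nu W_\nu\mathrm{AHP}_\nu=\sum_\nu W_\nu\left\{\frac{I_\nu}{\kappa^2}-2g_\nu\frac{\hat\kappa_\nu-\kappa}{\kappa}-\frac{2c_\nu}{\kappa^2}(\tilde\mu-\mu)\right\}+o_P(M^{-1/2}+r).$$

*Proof.* See Appendix A.2.

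The first two terms are the linearization of $I_\nu/\hat\kappa_\nu^2$. Treating the ordinates as independent accounts only for the first.

To state the limit law, define
$$T_n=\sum_\nu W_\nu(\mathrm{AHP}_\nu-g_\nu),\qquad \Gamma=\sum_\nu W_\nu g_\nu,\qquad J=\sum_\nu W_\nu g_\nu K_{\sigma_\nu},$$
and $\varepsilon_n=M^{-1/2}+|\Gamma|(nh)^{-1/2}+r$. Let $v_n$ be the variance of
$$\frac1{\kappa^2}\sum_\nu W_\nu I_\nu-\frac2{n\kappa}\sum_tJ(U_t)-2(\tilde\mu-\mu)\sum_\nu W_\nu\left(\frac{c_\nu}{\kappa^2}+\frac{g_\nu\kappa'}\kappa\right).$$
We write $\|\cdot\|_p$ for Lebesgue norms on $\mathbb R$.

**Theorem 2.** If C1–C4 hold, then $v_n=O(\varepsilon_n^2)$ and
$$v_n=\sum_\nu W_\nu^2g_\nu^2+\frac{4\|J\|_2^2}{n\kappa}+O(\varepsilon_nn^{-1/2}).\tag{3.1}$$
Along every subsequence on which $v_n/\varepsilon_n^2\to v$, we have $T_n/\varepsilon_n\xrightarrow{D}N(0,v)$. In particular $T_n=O_P(\varepsilon_n)$, and $T_n/\sqrt{v_n}\xrightarrow{D}N(0,1)$ whenever $\liminf v_n/\varepsilon_n^2>0$.

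*Proof.* See Appendix A.3.

### 3.2 Confidence Intervals

For local smoothing we specialize C4 as follows.

- **C5.** The weights are deterministic, sum to one and vanish outside a window $|\nu-\nu_n|\le M$ contained in $(0,n/2)$. Moreover, $\max|W_\nu|=O(1/M)$, $M\to\infty$ and $M/n\to0$.

Negative weights, and hence higher-order kernels, are allowed. Put $\hat g=\sum W_\nu\mathrm{AHP}_\nu$, $\bar g=\sum W_\nu g_\nu$ and $L=1/\sum W_\nu^2$. Define the corrected number of ordinates $L^*$ by
$$\frac1{L^*}=\frac1L+\frac{4\|K_\sigma\|_2^2}{n\kappa},\qquad \sigma^2=2g_{\nu_n}.\tag{3.2}$$
The second term has exact order $1/(n\psi+\sqrt n)$. For the QP, (3.2) reads
$$\frac1{L^*}=\frac1L+\sqrt{\frac{2}{\pi s_{\nu_n}n}}.\tag{3.3}$$
The interval of Chen and Song (2025), with nominal level $1-\gamma$, is
$$\mathrm{CI}(L)=\left[\frac{2L\hat g}{\chi^2_{2L,1-\gamma/2}},\ \frac{2L\hat g}{\chi^2_{2L,\gamma/2}}\right].$$

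**Theorem 3.** Let C1–C3 and C5 hold.

(a) We have $\sqrt{L^*}(\hat g/\bar g-1)\xrightarrow{D}N(0,1)$.

(b) With $\Phi$ the standard normal distribution function,
$$\Pr\{\bar g\in\mathrm{CI}(L)\}=2\Phi\left\{\Phi^{-1}(1-\gamma/2)\sqrt{L^*/L}\right\}-1+o(1).$$
This tends to $1-\gamma$ if and only if $M/(n\psi_n+\sqrt n)\to0$. It tends to zero if that ratio tends to infinity.

(c) Let $\hat L^*$ be given by (3.2) with $\sigma^2$ replaced by $2\hat g$ and $\kappa$ replaced by any consistent estimator. Then $\Pr\{\bar g\in\mathrm{CI}(\hat L^*)\}\to1-\gamma$.

If the weights are symmetric about $\nu_n$ and $M=o(n^{4/5})$, then $\bar g$ may be replaced by $g_{\nu_n}$ throughout.

*Proof.* See Appendix A.4.

*Remark 1.* For fixed $\psi>0$, part (b) justifies the interval of Chen and Song. For the QP, the interval fails once the span reaches order $\sqrt n$, far below the customary order $n^{4/5}$. For the LP of independent data, $s=1/4$, and (3.3) gives $L^*<\sqrt{\pi n/8}$. At $n=1000$ this is fewer than 20 ordinates, whatever the span. With $n=1000$ and $L=23$, the formula in (b) gives coverage $0.82$ for a nominal $0.95$. These numbers come from the asymptotic formulas, not from simulation.

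### 3.3 Spectral Means

In applications the AHP is often normalized to sum to one. Normalization removes a common factor. However, $\hat\kappa_\nu$ is not exactly common to all ordinates, because its kernel depends on $g_\nu$.

For a continuous function $w$ on $[0,\pi]$, define
$$\hat R_n=\frac{\sum w(\omega_\nu)\mathrm{AHP}_\nu}{\sum\mathrm{AHP}_\nu},\qquad R_n=\frac{\sum w(\omega_\nu)g_\nu}{\sum g_\nu}.$$
The choice $w(\omega)=\cos\tau\omega$ gives the autocorrelation at lag $\tau$. Write $g^0=g(\cdot,0)$, $f_\alpha=f\{F^{-1}(\alpha)\}$ and $\hat k(x)=\mathrm Ee^{\mathrm ixV}$, and set
$$R=\frac{\int_0^\pi wg^0}{\int_0^\pi g^0},\qquad \Psi(x)=\frac{\int_0^\pi(w-R)\,g^0\exp(-g^0x^2)\,d\omega}{\int_0^\pi g^0}.$$

**Theorem 4.** Let C1–C3 hold.

(a) The statistic $n^{-1}\sum w(\omega_\nu)(\mathrm{AHP}_\nu-g_\nu)$ is $O_P\{(nh)^{-1/2}\}$. If $\psi_n\to0$ and $\int wg^0\ne0$, it is asymptotically centered normal with variance of exact order $1/(nh)$.

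(b) We have $\hat R_n-R_n=O_P(n^{-1/2}+r)$. If $\sqrt n\psi_n\to\psi_*\in[0,\infty)$, then
$$n^{1/4}(\hat R_n-R_n)\xrightarrow{D}N\left(0,\ \frac2{\pi f_\alpha}\int_{\mathbb R}|\hat k(\psi_*x)|^2\Psi(x)^2dx\right).$$
If $\sqrt n\psi_n\to\infty$ and $n^{1/4}\psi_n\to0$, then
$$n^{3/4}\psi_n(\hat R_n-R_n)\xrightarrow{D}N\left(0,\ \frac{4\{1-3\alpha(1-\alpha)\}}{\pi f_\alpha}\int_{\mathbb R}\frac{\Psi(x)^2}{x^2}dx\right).$$

(c) If $\Psi\not\equiv0$, then $\hat R_n-R_n=O_P(n^{-1/2})$ if and only if $\liminf n^{1/4}\psi_n>0$.

(d) If $g^0$ is not constant, then $\Psi\not\equiv0$ for $w(\omega)=\cos\tau\omega$ and at least one $\tau\ge1$.

*Proof.* See Appendix A.5.

Thus, whenever the quantile spectrum is not flat, some autocorrelation computed from the QP converges only at rate $n^{-1/4}$. Table 1 collects the rates.

**Table 1.** Orders of the stochastic error. Entries of order $n^{-1/2}$ are upper bounds. The others are exact under the nondegeneracy conditions of Theorem 4.

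| Threshold | Smoothed AHP | Spectral mean | Normalized mean |
|---|---|---|---|
| $\psi\lesssim n^{-1/2}$, including QP and LP | $M^{-1/2}+n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $n^{-1/2}\ll\psi\ll n^{-1/4}$ | $M^{-1/2}+(n\psi)^{-1/2}$ | $(n\psi)^{-1/2}$ | $n^{-3/4}/\psi$ |
| $n^{-1/4}\lesssim\psi\ll1$ | $M^{-1/2}+(n\psi)^{-1/2}$ | $(n\psi)^{-1/2}$ | $n^{-1/2}$ |
| $\psi>0$ fixed | $M^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

## 4 Application to the Quantile Spectrum

The QP was designed to estimate $g^0$. A positive threshold introduces bias for that target, but it reduces the shared error by more. Let $\mathcal P$ be the class of laws satisfying C1–C3 with given constants. Fix $\omega\in(0,\pi)$, choose $\nu_n$ with $|\omega_{\nu_n}-\omega|\le2\pi/n$, and write $\hat g(\psi)$ for the smoothed AHP with threshold $\psi$.

**Theorem 5.** Let the weights satisfy C5.

(a) For every law in $\mathcal P$ and every sequence $\delta_n\to0$,
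$$\Pr\{|\hat g(0)-g^0(\omega)|\le\delta_nn^{-1/4}\}\to0.$$

(b) Let the weights be symmetric, with $M\asymp n^{4/5}$. Then, uniformly over $\mathcal P$,
$$\hat g(\psi_n)-g^0(\omega)=O_P(n^{-1/3})\quad\text{if }\psi_n\asymp n^{-1/3},$$
$$2\hat g(\psi_n)-\hat g(2\psi_n)-g^0(\omega)=O_P(n^{-2/5})\quad\text{if }\psi_n\asymp n^{-1/5}.$$

(c) If $C_0$ is large enough and $c_0$ is small enough, no estimator of $g^0(\omega)$ has error $o_P(n^{-2/5})$ uniformly over $\mathcal P$.

*Proof.* See Appendix A.6.

*Remark 2.* The combination in (b) is Richardson extrapolation, and (c) is the classical two-point bound from density estimation. The barrier in (a) is a property of the estimator. It holds at every law in $\mathcal P$, however smooth that law is.

## 5 Conclusion

Under C1–C3, averages of the AHP behave like averages of the score periodogram divided by a squared kernel estimate, with a correction for centering. This representation gives their limit laws, the exact range of validity of chi-square intervals, and the smallest order of threshold that allows root-$n$ estimation of spectral shape. It also shows that a shrinking Huber threshold improves on the QP in rate, even for the QP's own target. Data-dependent thresholds, the expectile case $\psi=\infty$, rank-based periodograms and uniformity in $\alpha$ are not treated here.

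## Appendix A

### A.1 Lemmas and Proofs

Constants $C,c>0$ do not depend on $n$, $\nu$ or $\psi$. They depend on the law of the series only through the constants in C1–C3. The proofs of Theorems 1 and 2 therefore allow the law to vary with $n$ within $\mathcal P$. Put $\ell=\log n$, read congruences modulo $n$, and write
$$\mathbb G[\chi_t]=n^{-1/2}\sum_{t=1}^n\{\chi_t(U_t)-\mathrm E\chi_t(U_t)\}.$$
When $\chi_t$ contains a parameter, random values of that parameter are substituted after the centering.

*Smoothness.* Let $C_\tau(u,v)=F_\tau(u,v)-F(u)F(v)$, so that $|C_\tau|\le a_\tau$. The Landau–Kolmogorov inequality $\|\nabla^ju\|_\infty\le C\|u\|_\infty^{1-j/3}\|\nabla^3u\|_\infty^{j/3}$ gives
$$\|\nabla^jC_\tau\|_\infty\le Ce^{-c\tau},\qquad j=0,1,2,\quad\tau\ge1.\tag{A.1}$$
For $\tau\ne0$, the covariance of $\varphi(U_0)$ and $K_1(U_\tau)$ is, up to sign, an average of a first derivative of $C_{|\tau|}$. At $\tau=0$ it is bounded because $f$ is. Hence $|c_\nu|\le C$.

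The equation for $\mu$ is $\mathrm EF(\mu+\psi V)=\alpha$. By C2 and C3, $\mu$ and $\kappa$ therefore have two bounded derivatives in $\psi$. Let $V'$ be an independent copy of $V$. The scores have variance $\mathrm EF\{\mu+\psi\min(V,V')\}-\alpha^2$ and lag-$\tau$ covariance $\mathrm EC_\tau(\mu+\psi V,\mu+\psi V')$. By (A.1),
$$c\le g\le C,\qquad |\partial_\omega^jg|+|\partial_\psi^jg|\le C\quad(j=1,2).\tag{A.2}$$

*Kernels.* For $\sigma,\sigma'$ in a compact subset of $(0,\infty)$, the definition of $K_\sigma$ gives
$$\|K_\sigma\|_\infty\le\frac Ch,\qquad\int|u|K_\sigma(u)\,du\le Ch,\qquad\|K_\sigma-K_{\sigma'}\|_1\le C|\sigma-\sigma'|.\tag{A.3}$$
The first two bounds imply $\|K_\sigma\|_2^2\asymp1/h$.

Define the remainder
$$D(u,x)=\varphi(u-x/\sqrt n)-\varphi(u)+xK_1(u)/\sqrt n,$$
and let $D^*(u;x,x')$ be the total variation of $D(u,\cdot)$ between $x$ and $x'$. Then $D(u,0)=0$ and
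$$\|D^*\|_\infty\le Crn^{1/4}(1+|x-x'|),\qquad\|D^*\|_1\le Crn^{-1/4}|x-x'|(1+|x|+|x'|).\tag{A.4}$$
To verify (A.4), note that $rn^{1/4}=1/(h\sqrt n)$. If $\psi\le n^{-1/2}$, monotonicity of $\varphi$ gives $D^*\le1+C|x-x'|$ and $\|D^*\|_1\le2|x-x'|/\sqrt n$, which suffices. If $\psi>n^{-1/2}$, then
$$\partial_xD=n^{-1/2}\{K_1(u)-\varphi'(u-x/\sqrt n)\}.$$
The function $\varphi'$ is bounded by $1/\psi$ and has total variation at most $2/\psi$. So the expression in braces is bounded by $1/\psi$ and has $L^1$ norm at most $2\mathrm E|N-x|/(\psi\sqrt n)$. Integration in $x$ gives (A.4).

Call $\mathbb G[\chi_t]$ *regular* if $|\chi_t|\le CB$ and $\mathrm E|\chi_t(U_t)|\le C/B$ for all $t$ and some $B=B_n\in[1,n^{1/4}]$.

**Lemma 1.** Let C1–C4 hold.

(a) Suppose $p\ge2$, $|\chi_{j,t}|\le B_j$ for $j\le p$, and $\mathrm E|\chi_{1,t}(U_t)|\le C\delta B_1$. Put $\mathcal B=B_1\cdots B_p\,\delta\log^p(2+1/\delta)$. For every $t_1$,
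$$\sum_{t_2,\dots,t_p}\Big(1+\max_{i,j}|t_i-t_j|\Big)\big|\operatorname{cum}\{\chi_{j,t_j}(U_{t_j}):j\le p\}\big|\le C_p\mathcal B.$$
If the functions do not depend on $t$, then
$$\big|\operatorname{cum}\{\mathbb G[\chi_je^{-\mathrm i\omega_{\nu_j}t}]:j\le p\}\big|\le C_p\mathcal Bn^{1-p/2}\Big\{\mathbf 1\Big(\sum_j\nu_j\equiv0\Big)+\frac1n\Big\}.$$

(b) For $\tau\ne0$, $|\operatorname{Cov}\{\chi(U_0),\chi'(U_\tau)\}|\le Ce^{-c|\tau|}\|\chi\|_1\|\chi'\|_1$.

(c) If $|\chi_t|\le B$ and $\|\chi_t\|_1\le a$, then $\|\mathbb G[\chi_t]\|_{L^p}\le C_p(\sqrt{Ba}+B\ell^3/\sqrt n)$.

(d) Every joint cumulant of order at least three of regular statistics tends to zero. If their functions do not depend on $t$, the arguments may also include copies of $\sqrt M\sum W_\nu I_\nu$.

*Proof.* (a) Every term of the moment formula for a cumulant contains $\chi_1$, so the cumulant is at most $C\delta\prod B_j$. Suppose the times have diameter $m\ge1$, and split them at their largest gap, which is at least $m/(p-1)$. Making the two groups independent makes the cumulant zero. By the mixing inequality, this changes it by at most $Ce^{-cm/p}\prod B_j$. There are $O\{(1+m)^{p-2}\}$ tuples of diameter $m$. Summing the smaller of the two bounds proves the first claim.

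For the second claim, fix the lags $t_j-t_1$ and extend the sum over $t_1$ to $1,\dots,n$. The full sum vanishes unless $\sum\nu_j\equiv0$, and the first claim bounds the error of the extension.

(b) The covariance is the integral of $\chi\otimes\chi'$ against a translate of $\partial_1\partial_2C_{|\tau|}$. Apply (A.1).

(c) By (a) and (b), the variance of $\sum\chi_t(U_t)$ is at most $Cn\min(Ba+a^2,B^2)\le CnBa$. For $q\ge3$, part (a) with $\delta=a/B+1/n$ bounds its $q$th cumulant by
$$C(nBa+B^2)B^{q-2}\ell^q\le C(\sqrt{nBa}+B\ell^3)^q.$$
Expressing the even central moments through cumulants gives the claim.

(d) Consider $j$ copies of the periodogram sum and $l$ regular statistics, with $j+l\ge3$. If $j=0$, the first bound in (a), applied with the largest $B$ and $\delta=B^{-2}$, gives $O(n^{-(l-2)/4}\ell^l)$.

If $j\ge1$, write $I_\nu=d_\nu d_{-\nu}$. A cumulant of products is the sum, over indecomposable partitions of the factors, of the products of the block cumulants (Brillinger, 1981, Theorem 2.3.2). Singleton blocks contribute zero. By (a), a block with $p$ entries, $l'$ of which are regular statistics, contributes at most
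$$Cn^{1-p/2}\{\mathbf 1(\text{its frequency indices sum to }0\bmod n)+1/n\},$$
with a further factor $n^{(l'-2)/4}\ell^p$ when $l'\ge2$.

Regard the $m$ blocks as vertices and the $j$ periodograms as edges. Indecomposability means that this graph is connected. Choose a rooted spanning tree, bound the braces at the root by 2, and sum over the frequencies of the tree edges from the root outward. Each of these $m-1$ sums is at most
$$\max|W_\nu|+n^{-1}\sum|W_\nu|\le C/M.$$
The remaining frequency sums are bounded.

Let $\lambda_1=\sum(p-2)/2=j+l/2-m$ and $\lambda_2=\sum(l'-2)_+$, both summed over blocks. Then $\lambda_2\le\min\{2\lambda_1,(l-2)_+\}$. Apart from logarithms, the partition contributes at most
$$CM^{1-(j+l)/2}(M/n)^{\lambda_1}n^{\lambda_2/4}\le CM^{-1/4}(M/n)^{\lambda_1/2}.$$
If $\lambda_1\ge1/2$, this is $O(n^{-1/4})$, which absorbs the logarithms. If $\lambda_1=0$, all blocks are pairs, and connectedness excludes $l'=2$. No logarithm then occurs, and the bound is $O(M^{-1/4})$. ∎

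From now on let $\mathbf x_t=(1,\sqrt2\cos\omega_\nu t,\sqrt2\sin\omega_\nu t)^\top$, so that $n^{-1}\sum\mathbf x_t\mathbf x_t^\top$ is the identity. A superscript $\sharp$ selects the last two coordinates. Define
$$\zeta_\nu=\mathbb G[\varphi\,\mathbf x_t],\qquad Z=\mathbb G[\varphi],\qquad Q_\nu=\mathbb G[K_1e^{-\mathrm i\omega_\nu t}],\qquad\mathcal D_\nu(b)=r^{-1}\mathbb G[D(\cdot,\mathbf x_t^\top b)\mathbf x_t].$$
The first coordinate of $\zeta_\nu$ is $Z=\kappa\sqrt n(\tilde\mu-\mu)$, and $|\zeta_\nu^\sharp|^2=2I_\nu$. By Lemma 1(a), $\zeta_\nu$ has bounded moments of all orders, and
$$\mathrm EI_\nu=s_\nu+O(1/n),\qquad\operatorname{Cov}(I_\nu,I_{\nu'})=s_\nu^2\mathbf 1(\nu=\nu')+O(1/n).\tag{A.5}$$

For $\xi\sim N(0,2s_\nu)$, Gaussian integration by parts gives
$$G_\nu(u,z):=\mathrm E\Big\{\xi D\Big(u,\frac{z+\xi}\kappa\Big)\Big\}=\frac{2s_\nu}{\kappa\sqrt n}\Big\{K_1(u)-K_{\sigma_\nu}\Big(u-\frac z{\kappa\sqrt n}\Big)\Big\}.\tag{A.6}$$
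Put $\mathcal G_\nu(z)=r^{-1}\mathbb G[G_\nu(\cdot,z)]$.

**Lemma 2.** Under C1–C3, for $p\ge1$, $\Lambda\ge1$ and $0<\delta\le1$,
$$\Big\|\sup_{|b|,|b'|\le\Lambda,\ |b-b'|\le\delta}|\mathcal D_\nu(b)-\mathcal D_\nu(b')|\Big\|_{L^p}\le C_p\Lambda^2(\delta^{1/4}+n^{-1/8}),$$
and $\|\sup_{|b|\le\Lambda}|\mathcal D_\nu(b)|\|_{L^p}\le C_p\Lambda^3$. The same bounds hold for $\mathcal G_\nu$.

*Proof.* We may assume $p\ge48$ and $\delta\ge n^{-1/2}$. For $|b|,|b'|\le C\Lambda$, (A.4) and Lemma 1(c) give
$$\|\mathcal D_\nu(b)-\mathcal D_\nu(b')\|_{L^p}\le C\Lambda(|b-b'|^{1/2}+n^{-1/4}\ell^3).$$
Chain along the grids $2^{-j}\mathbb Z^3$, from mesh of order $\delta$ down to mesh of order $n^{-1/2}$. Level $j$ has $O(\Lambda^32^{3j})$ links, so all levels together contribute at most
$$C\Lambda^2\sum_j2^{j/16}(2^{-j/2}+n^{-1/4}\ell^3)\le C\Lambda^2(\delta^{1/4}+n^{-1/8}).$$

For a cell of the finest grid with corner $b$, put $\chi_t=D^*(\cdot\,;\mathbf x_t^\top b-Cn^{-1/2},\mathbf x_t^\top b+Cn^{-1/2})$. The oscillation of $\mathcal D_\nu$ on the cell is at most
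$$Cr^{-1}n^{-1/2}\sum_t\{\chi_t(U_t)+\mathrm E\chi_t(U_t)\}.$$
By (A.4) and Lemma 1(c), this has $L^p$ norm $O(\Lambda n^{-1/4}\ell^3)$. Taking the maximum over cells costs a factor $O(\Lambda n^{1/32})$. This proves the first bound. The second follows from it with $\delta=1$, because $\mathcal D_\nu(0)=0$.

Only the boundedness of $\mathbf x_t$ was used. The bounds therefore also hold for the design $\mathbf x_t=(1,0,0)^\top$. Minkowski's inequality, applied to the Gaussian average in (A.6), transfers them to $\mathcal G_\nu$. ∎

Call $(\nu,\nu')$ *$m$-related* if $j\nu+j'\nu'\equiv0$ for some integers with $0<\max(|j|,|j'|)\le m$. For $j'\ne0$ and given $j$ and $\nu$, this congruence has at most $|j'|$ solutions $\nu'$. The case $j\neq0$ is symmetric. Hence
$$\sum_{(\nu,\nu')\ m\text{-related}}|W_\nu W_{\nu'}|\le Cm^3/M.\tag{A.7}$$
The next lemma identifies the part of the remainders that survives averaging.

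**Lemma 3.** Under C1–C4,
$$\sum_\nu W_\nu\{\zeta_\nu^\sharp\cdot\mathcal D_\nu^\sharp(\zeta_\nu/\kappa)-\mathcal G_\nu(Z)\}\to0\quad\text{in }L^2.$$

*Proof.* Put $\xi_b(\theta)=\sqrt2(b_2\cos\theta+b_3\sin\theta)$ and
$$\chi_{\nu,b}(u,\theta)=r^{-1}\Big\{\xi_b(\theta)D\Big(u,\frac{b_1+\xi_b(\theta)}\kappa\Big)-G_\nu(u,b_1)\Big\},\qquad Y_\nu(b)=\mathbb G[\chi_{\nu,b}(\cdot,\omega_\nu t)].$$
The sum in the lemma is $\sum W_\nu Y_\nu(\zeta_\nu)$. By (A.4), $\|\chi_{\nu,b}(\cdot,\theta)\|_\infty=O(n^{1/4})$ and $\|\chi_{\nu,b}(\cdot,\theta)\|_1=O(n^{-1/4})$. Moreover, the map $(b,\theta)\mapsto n^{1/4}\chi_{\nu,b}(\cdot,\theta)$ is locally Lipschitz into $L^1$. The constants in these three statements grow at most polynomially in $|b|$.

Split according to the events $\Lambda-1\le|\zeta_\nu|<\Lambda$, $\Lambda=1,2,\dots$. Lemma 2, the moment bounds for $\zeta_\nu$ and the Cauchy–Schwarz inequality then give $\mathrm EY_\nu(\zeta_\nu)^4\le C$.

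We claim that
$$\mathrm E\{Y_\nu(\zeta_\nu)Y_{\nu'}(\zeta_{\nu'})\}\to0\tag{A.8}$$
along every sequence of pairs that, for each fixed $m$, are eventually not $m$-related. Granting this, a diagonal argument shows that for every $\delta>0$ there is an $m$ such that, for large $n$, the expectation has modulus at most $\delta$ on all pairs that are not $m$-related. Together with (A.7), this proves the lemma.

To prove (A.8), use Lemma 2 to pass to a subsequence along which $(\zeta_\nu,\zeta_{\nu'},Y_\nu,Y_{\nu'})$ converges weakly, locally uniformly in $b$, to $(\zeta,\zeta',Y,Y')$ with continuous paths. We may also assume that $s_\nu$ and $s_{\nu'}$ converge. All coordinates are regular statistics with bounded moments, so the limit is centered Gaussian by Lemma 1(d).

By Lemma 1(a), the covariances between $Y_\nu(b)$ or $Y_{\nu'}(b)$ and the $\zeta$'s are $O(n^{-1/4}\ell^2)$. Thus $(Y,Y')$ is independent of $(\zeta,\zeta')$. The same lemma shows that $(\zeta,\zeta')$ is distributed as the limit of
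$$b_n=(Z_\infty,\sqrt{s_\nu}\,\mathbf N),\qquad b_n'=(Z_\infty,\sqrt{s_{\nu'}}\,\mathbf N').$$
Here $Z_\infty$ is the limit of $Z$, the vectors $\mathbf N$ and $\mathbf N'$ are standard normal in $\mathbb R^2$, and the three are independent. By continuous mapping and uniform integrability, the left side of (A.8) tends to $\mathrm E\,\Sigma(\zeta,\zeta')$, where $\Sigma(b,b')=\operatorname{Cov}\{Y(b),Y'(b')\}$.

We now compute $\Sigma$. By Lemma 1(b),
$$\operatorname{Cov}\{Y_\nu(b),Y_{\nu'}(b')\}=\frac1n\sum_t\mathrm E\{\chi_{\nu,b}(U_0,\omega_\nu t)\chi_{\nu',b'}(U_0,\omega_{\nu'}t)\}+O(n^{-1/2}).$$
The summand is a bounded Lipschitz function of the two angles, uniformly in $n$. Its Fejér means therefore approximate it uniformly, also uniformly in $n$. For a pair that is not $m$-related, the average over $t$ of a trigonometric polynomial of degree at most $m$ in each angle equals its mean over the torus. Hence $\Sigma=\lim\Sigma_n$, where
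$$\Sigma_n(b,b')=\mathrm E\{\bar\chi_{\nu,b}(U_0)\bar\chi_{\nu',b'}(U_0)\},\qquad\bar\chi_{\nu,b}(u)=\frac1{2\pi}\int_0^{2\pi}\chi_{\nu,b}(u,\theta)\,d\theta.$$

If $b^\sharp=\sqrt{s_\nu}\,\mathbf N$, then $\xi_b(\theta)\sim N(0,2s_\nu)$ for every $\theta$. By the definition of $G_\nu$, the mean of $\bar\chi_{\nu,b}(u)$ over $\mathbf N$ is then zero for every $u$ and $b_1$. Consequently $\mathrm E\,\Sigma_n(b_n,b_n')=0$. The functions $\Sigma_n$ are locally equicontinuous and have uniform polynomial growth. Dominated convergence gives $\mathrm E\,\Sigma(\zeta,\zeta')=0$, which proves (A.8). ∎

### A.2 Proof of Theorem 1

*Step 1: expansion of one regression.* Write $X\prec x_n$ if, for all $\epsilon,q>0$, we have $\Pr(|X|>n^\epsilon x_n)\le n^{-q}$ for large $n$, uniformly in $\nu$. By the union bound, such statements hold for all frequencies simultaneously.

Use the parameter $b=\sqrt n(\beta_1-\mu,\beta_2/\sqrt2,\beta_3/\sqrt2)^\top$, so that $\mathrm{AHP}_\nu=|\hat b^\sharp|^2/2$. The objective is convex, with subgradient $-S(b)$, where
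$$S(b)=n^{-1/2}\sum_t\varphi(U_t-\mathbf x_t^\top b/\sqrt n)\mathbf x_t.$$
By C2, $\mathrm E\varphi(U_t-x)=-\kappa x-\kappa'x^2/2+O(|x|^3)$. With $H=n^{-1/2}\mathbb G[K_1\mathbf x_t\mathbf x_t^\top]$, the definition of $D$ therefore gives
$$S(b)=\zeta_\nu-\kappa b+\Delta(b)+O(|b|^3/n),$$
$$\Delta(b)=-Hb+r\mathcal D_\nu(b)-\frac{\kappa'}{2n^{3/2}}\sum_t(\mathbf x_t^\top b)^2\mathbf x_t.$$

Put $b^0=\zeta_\nu/\kappa$ and $b^*=b^0+\Delta(b^0)/\kappa$. Lemmas 1 and 2 give $b^0\prec1$, $H\prec(nh)^{-1/2}$ and $\Delta(b^0)\prec(nh)^{-1/2}$. On the ball $|b-b^*|\le(nh)^{-1/2}$, the first and third terms of $\Delta$ differ from their values at $b^0$ by $\prec1/(nh)=rn^{-1/4}$. By Lemma 2, the second differs by $\prec rn^{-1/16}$. Hence, uniformly on this ball,
$$S(b)+\kappa(b-b^*)\prec rn^{-1/16}.$$
Except on an event of probability smaller than every power of $1/n$, it follows that $(b-b^*)^\top S(b)<0$ on the sphere $|b-b^*|=rn^{-1/20}$.

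Suppose a minimizer $\hat b$ lay outside this sphere, and let $b$ be the point where the segment from $b^*$ to $\hat b$ crosses it. The subgradient inequality would give $(\hat b-b)^\top S(b)\ge0$, a contradiction. Thus $\hat b-b^*\prec rn^{-1/20}$. Since $|\Delta(b^0)|^2\prec rn^{-1/4}$,
$$\mathrm{AHP}_\nu-\kappa^{-2}\{I_\nu+\zeta_\nu^\sharp\cdot\Delta^\sharp(b^0)\}\prec rn^{-1/20}.\tag{A.9}$$

We have $\mathbf x_t^\sharp\cdot\zeta_\nu^\sharp=2\operatorname{Re}(d_\nu e^{\mathrm i\omega_\nu t})$, whose square is $2I_\nu+2\operatorname{Re}(d_\nu^2e^{2\mathrm i\omega_\nu t})$. For $3\nu\ne n$, Fourier orthogonality gives
$$\zeta_\nu^\sharp\cdot\Delta^\sharp(b^0)=r\,\zeta_\nu^\sharp\cdot\mathcal D_\nu^\sharp(b^0)-\frac2{\kappa\sqrt n}\Big\{I_\nu\Big(Q_0+\frac{\kappa'Z}\kappa\Big)+Z\operatorname{Re}(d_\nu\bar Q_\nu)+\operatorname{Re}(d_\nu^2\bar Q_{2\nu})\Big\}.\tag{A.10}$$
At $3\nu=n$ there is an additional term $O(|d_\nu|^3/\sqrt n)$, which contributes $O_P(M^{-1}n^{-1/2})$ to the weighted sum.

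*Step 2: averaging.* Apply Lemma 1(a), with $B=C/h$ and $\delta=h$ for $K_1$. A cumulant of order $p$ of $d$'s and at most two $Q$'s is $O(n^{1-p/2}\ell^p)$. There is a further factor $1/h$ if it contains two $Q$'s, and a further factor $1/n$ unless its frequency indices sum to zero modulo $n$.

Expand
$$\operatorname{Cov}(d_\nu\bar Q_\nu,\ d_{\nu'}\bar Q_{\nu'})\qquad\text{and}\qquad\mathrm E(d_\nu^2\bar Q_{2\nu}\bar d_{\nu'}^{\,2}Q_{2\nu'})$$
into cumulants. Both are $O(\ell^6/h)$. Each partition that is not a pairing gains a factor $1/n$. So does each pairing, unless $(\nu,\nu')$ is 2-related. By (A.7) and $\mathrm E\operatorname{Re}(d_\nu\bar Q_\nu)=c_\nu+O(\ell^2/n)$, both
$$\sum_\nu W_\nu\{\operatorname{Re}(d_\nu\bar Q_\nu)-c_\nu\}\qquad\text{and}\qquad\sum_\nu W_\nu d_\nu^2\bar Q_{2\nu}$$
are $O_P\{\ell^3(hM)^{-1/2}\}$. After division by $\sqrt n$ they are $o_P(M^{-1/2})$.

By (A.5), $\sum W_\nu(I_\nu-s_\nu)=O_P(M^{-1/2})$. Since $Q_0/\sqrt n$ and $Z/\sqrt n$ are $o_P(1)$, we may replace $I_\nu$ by $s_\nu$ in the weighted sum of (A.10). Lemma 3 handles the term in $\mathcal D_\nu$. With (A.9), we obtain
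$$\sum_\nu W_\nu\mathrm{AHP}_\nu=\sum_\nu W_\nu\Big\{\frac{I_\nu+r\mathcal G_\nu(Z)}{\kappa^2}-\frac{2g_\nu}{\kappa\sqrt n}\Big(Q_0+\frac{\kappa'Z}\kappa\Big)-\frac{2c_\nu Z}{\kappa^3\sqrt n}\Big\}+o_P(M^{-1/2}+r).\tag{A.11}$$

Finally, Taylor's formula gives
$$\mathrm EK_{\sigma_\nu}\Big(U_t-\frac z{\kappa\sqrt n}\Big)=\kappa+\frac{\kappa'z}{\kappa\sqrt n}+O\Big(\frac{1+z^2}n\Big).$$
By (A.6), therefore,
$$\frac{r\mathcal G_\nu(Z)}{\kappa^2}=\frac{2g_\nu}\kappa\Big\{\frac{Q_0+\kappa'Z/\kappa}{\sqrt n}-(\hat\kappa_\nu-\kappa)\Big\}+O\Big(\frac{1+Z^2}n\Big).$$
Substitution into (A.11) proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $A=\kappa^{-2}\sum W_\nu(I_\nu-\mathrm EI_\nu)$, $\mathcal G=\sum W_\nu\mathcal G_\nu$ and $J_z=J\{\cdot-z/(\kappa\sqrt n)\}$. By (A.6),
$$X(z):=n^{-1/2}\mathbb G[J_z]=\frac{\Gamma Q_0}{\sqrt n}-\frac{r\mathcal G(z)}{2\kappa}.$$
Define
$$T(z)=A-\frac2\kappa X(z)+\frac{\vartheta_nZ}{\sqrt n},\qquad\vartheta_n=-\frac2\kappa\sum_\nu W_\nu\Big(\frac{c_\nu}{\kappa^2}+\frac{g_\nu\kappa'}\kappa\Big)=O(1).$$
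Then $v_n=\operatorname{Var}T(0)$. By (A.5) and (A.11), $T_n=T(Z)+o_P(\varepsilon_n)$.

The variable $T(z)/\varepsilon_n$ is a linear combination, with bounded coefficients, of $\sqrt MA$ and the regular statistics $\sqrt hQ_0$, $\mathcal G(z)$ and $Z$. All have bounded variance, so $v_n=O(\varepsilon_n^2)$. By Lemma 2 and Minkowski's inequality, $\mathcal G$ is asymptotically equicontinuous on compact sets. By Lemma 1(d), every subsequence has a further subsequence along which $(T(\cdot)/\varepsilon_n,Z)$ converges to a centered Gaussian pair $(T_\infty(\cdot),Z_\infty)$ with continuous paths.

We show that the law of $(T_\infty(z),Z_\infty)$ does not depend on $z$. For fixed $z$, Lemma 1(a) gives
$$\operatorname{Cov}\{Z,\mathcal G(z)\}=O(n^{-1/4}\ell^2),\qquad\operatorname{Cov}\{A,\mathcal G(z)\}=O(n^{-3/4}\ell^3).\tag{A.12}$$
Since $f$ is Lipschitz and $\|J\|_2^2\le C/h$,
$$\mathrm EJ_z(U_0)^2-\mathrm EJ(U_0)^2=O\{1/(h\sqrt n)\}.$$
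By (A.4) and (A.6), $\|J_z-J\|_1=O\{1/(h\sqrt n)\}$, while $\|J\|_1\le C$. By Lemma 1(b), the squared mean and the sum of the lagged covariances also change by $O\{1/(h\sqrt n)\}$ when $J$ is replaced by $J_z$. Hence $\operatorname{Var}X(z)-\operatorname{Var}X(0)=O(rn^{-3/4})$. Together with (A.12) and $\varepsilon_n^2\ge rn^{-1/2}$, this yields
$$\operatorname{Var}T(z)-v_n=o(\varepsilon_n^2),\qquad\operatorname{Cov}\{T(z)-T(0),Z\}=o(\varepsilon_n).$$

We can therefore write $T_\infty(z)=aZ_\infty+T'(z)$, where $a$ does not depend on $z$, and $T'$ is a centered Gaussian process of constant variance that is independent of $Z_\infty$. Conditioning on $Z_\infty$ shows that $T_\infty(Z_\infty)$ has the law of $T_\infty(0)$. This proves the convergence in distribution.

It remains to verify (3.1). By (A.5), $\operatorname{Var}A=\sum W_\nu^2g_\nu^2+O(1/n)$. Since $|f(\mu+u)-\kappa|\le C(|u|+\psi)$, (A.3) gives $\mathrm EJ(U_0)^2=\kappa\|J\|_2^2+O(1)$. By Lemma 1(b),
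$$\operatorname{Var}X(0)=\kappa\|J\|_2^2/n+O(1/n).$$
Lemma 1(a) and (A.12) give
$$\operatorname{Cov}\{A,X(0)\}=O\{|\Gamma|n^{-1}\log^3(2+1/h)+rn^{-3/4}\ell^3\}=O(\varepsilon_nn^{-1/2}).$$
The terms involving $\vartheta_nZ/\sqrt n$ are $O(\varepsilon_nn^{-1/2})$ by the Cauchy–Schwarz inequality. ∎

### A.4 Proof of Theorem 3

Under C5, $L\asymp M$. By (A.2), $g_\nu=g_{\nu_n}+O(M/n)$ on the window, so $\Gamma=\bar g$ is bounded away from zero. Hence $\varepsilon_n^2\asymp1/M+1/(nh)$ and $\sqrt n\,\varepsilon_n\to\infty$. By (A.3),
$$\|J-\bar gK_\sigma\|_2^2\le CM/(nh)=o(1/h).$$
Formula (3.1) now gives $v_n\sim\bar g^2/L^*\asymp\varepsilon_n^2$, and (a) follows from Theorem 2.

For fixed $p\in(0,1)$, we have $\chi^2_{2L,p}/(2L)=1+\{\Phi^{-1}(p)+o(1)\}/\sqrt L$. Combining this with (a) gives the coverage formula. The remaining statements in (b) follow from $L/L^*-1\asymp M/(nh)$.

For (c), the consistency of $\hat g$ and (A.3) give $\hat L^*/L^*\to1$ in probability, and the same quantile expansion applies.

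For symmetric weights, (A.2) gives $\bar g-g_{\nu_n}=O(M^2/n^2)$. This is $o(1/\sqrt{L^*})$ when $M=o(n^{4/5})$. ∎

### A.5 Proof of Theorem 4

(a) Apply Theorem 2 with $W_\nu=w(\omega_\nu)/n$ and $M=n$. Then $\varepsilon_n=O\{(nh)^{-1/2}\}$. Under the additional assumptions, $|\Gamma|$ is bounded away from zero and $\sqrt n\,\varepsilon_n\to\infty$. We have $\int J=\Gamma$ and $\int|uJ(u)|\,du\le Ch$. So the integral of $J$ over some interval of length $O(h)$ has modulus at least $|\Gamma|/2$. The Cauchy–Schwarz inequality gives $\|J\|_2^2\ge c/h$, and (3.1) gives $v_n\asymp1/(nh)$.

(b) Take $W_\nu=\{w(\omega_\nu)-R_n\}/\sum_jg_j$ and $M=n$. Then $\Gamma=0$ and $\varepsilon_n=n^{-1/2}+r$. Part (a) with $w=1$ shows that $\hat R_n-R_n=\{1+o_P(1)\}T_n$, which gives the order bound.

Now let $n^{1/4}\psi_n\to0$, so that $\varepsilon_n\sim r$, $\sqrt n\,r\to\infty$ and $\kappa\to f_\alpha$. Put $\Psi_n(x)=\sum W_\nu g_\nu\exp(-g_\nu x^2)$. By (3.1) and Plancherel's identity,
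$$v_n=\frac2{\pi\kappa\sqrt n}\int|\hat k(\sqrt n\psi_nx)|^2\Psi_n(x)^2dx+o(r^2).$$
By (A.2), $\Psi_n\to\Psi$ pointwise. Since $\Gamma=0$, we also have $|\Psi_n(x)|\le C\min(x^2,e^{-cx^2})$. Dominated convergence and Theorem 2 give the first limit.

For the second limit, note that
$$x^2|\hat k(x)|^2=|\alpha e^{\mathrm ix}+(1-2\alpha)-(1-\alpha)e^{-\mathrm ix}|^2$$
is a trigonometric polynomial with constant term $2\{1-3\alpha(1-\alpha)\}$. The functions $\Psi_n^2/x^2$ converge to $\Psi^2/x^2$ in $L^1$. The Riemann–Lebesgue lemma removes the oscillating terms and gives the stated variance.

(c) Sufficiency follows from the order bound. If $\liminf n^{1/4}\psi_n=0$, one of the two limits in (b) holds along a subsequence, with a norming factor that is $o(\sqrt n)$. Its variance is positive, because $\Psi$ is continuous and not identically zero and $\hat k$ has only isolated zeros, with $\hat k(0)=1$.

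(d) Let $m=\int(g^0)^2/\int g^0$. Then $\Psi''(0)$ is a nonzero multiple of $\int w\,g^0(g^0-m)$. If $g^0$ is not constant, the continuous function $g^0(g^0-m)$ has integral zero and is not identically zero. It therefore has a nonzero cosine coefficient at some $\tau\ge1$. ∎

### A.6 Proof of Theorem 5

(a) By (3.3), $L^*\le C\sqrt n$. The event in question therefore confines $\sqrt{L^*}(\hat g/\bar g-1)$ to a deterministic interval of length $O(\delta_n)$. By Theorem 3(a), the distribution function of this variable converges uniformly to $\Phi$, so the probability tends to zero.

(b) Theorem 2 holds along every sequence of laws in $\mathcal P$, so its order bound is uniform over $\mathcal P$. Together with (A.2) and the symmetry of the weights, it gives
$$\hat g(\psi)=g^0(\omega)+\psi\,\partial_\psi g(\omega,0)+O\Big(\psi^2+\frac{M^2}{n^2}+\frac1n\Big)+O_P\{M^{-1/2}+(n\psi)^{-1/2}\}.$$
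The choice $\psi\asymp n^{-1/3}$ gives the first claim. In $2\hat g(\psi)-\hat g(2\psi)$ the linear term cancels, and $\psi\asymp n^{-1/5}$ gives the second.

(c) Let $f_0$ be the standard normal density and $q=\Phi^{-1}(\alpha)$. Choose a smooth function $\chi$ supported in $[-1,1]$, with $\chi(0)=1$ and zero integral over each of $[-1,0]$ and $[0,1]$. With $\delta=n^{-1/5}$, put
$$f_1(x)=f_0(x)+\delta^2\chi\{(x-q)/\delta\}.$$
For large $n$, this is a density with $\alpha$-quantile $q$ and uniformly bounded second derivative, and it converges to $f_0$ uniformly and in $L^1$. The independent sequences with densities $f_0$ and $f_1$ therefore both belong to $\mathcal P$ for suitable constants.

Their quantile spectra equal $\alpha(1-\alpha)/f_j(q)^2$, $j=0,1$, and differ by at least $cn^{-2/5}$. The chi-square divergence of $f_1$ from $f_0$ is $O(\delta^5)=O(1/n)$. The divergence between the laws of the two samples is thus bounded, so their total variation distance stays bounded away from one. An estimator with error $o_P(n^{-2/5})$ under both laws would distinguish them with probability tending to one, which is impossible. ∎
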